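\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Block}{\textsc{Block}}
\newcommand{\Past}{\textsc{Past}}

\title{Sample Complexity of General Parameterized Wave Functions\\ in Time-Dependent Variational Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-dependent variational Monte Carlo simulates a quantum system by moving the parameters of a wave function that can only be sampled and evaluated. The standard scheme is biased, or needs exponentially many samples, when the wave function has zeros or near-zeros. We give a Primal-Dual Regularized Variational Monte Carlo (PDR-VMC) algorithm whose cost is polynomial for any parameterization that is smooth in the Hilbert-space norm. At every step, its error obeys the a posteriori bound of the exact Dirac--Frenkel principle, up to a factor arbitrarily close to one and an additive $\epsilon$ in expectation. It uses $\mathcal{O}(\epsilon^{-4})$ samples for normalized wave functions and $\mathcal{O}(\epsilon^{-6})$ samples when the normalization is unknown. Neither bound depends on the Hilbert-space dimension, the number of parameters, the smallest amplitude, or the conditioning of the quantum geometric tensor. We prove an $\Omega(\epsilon^{-4})$ lower bound, so the first rate is the optimal dimension-free one. In imaginary time, the last iterate reaches a gapped ground space, up to the expressivity error, from any initial state with inverse-polynomial overlap.
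\end{abstract}

\section{Introduction}

The state of $N$ interacting spins is a vector with $2^N$ entries. Variational Monte Carlo (VMC) replaces it by a parameterized function $\psi_\theta$, such as a neural network \citep{carleo2017}. The function is accessed only by evaluating single amplitudes and by drawing configurations from the Born distribution $|\psi_\theta|^2$. To simulate dynamics, time-dependent VMC (t-VMC) chooses the parameter velocity that best fits the Schr\"odinger equation \citep{carleo2012}. Its imaginary-time version, stochastic reconfiguration \citep{sorella1998}, is used to find ground states.

The fit is a least-squares problem, known as the Dirac--Frenkel or McLachlan principle. Its Gram matrix is the quantum geometric tensor (QGT), and its right-hand side is called the force. When both are computed exactly, the error of the simulated state is at most the time integral of the least-squares residual \citep{lubich2008,feischl2024}. Exact computation, however, sums over all $2^N$ configurations.

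Sampling destroys this guarantee. Take one spin with $\psi_\theta=(\cos\theta,\sin\theta)$ and $H=\sigma^y$. The exact solution is $\theta(t)=t$. At $\theta=0$ the sampled force and the sampled QGT are both zero, so t-VMC never moves. \citet{sinibaldi2023} showed that zeros cause such a bias in general, and that near-zeros can raise the sample cost to order $2^N$. They repaired the force estimator but found no similar repair for the QGT. Several other remedies have since appeared. To our knowledge, none comes with a polynomial bound on the number of samples needed to reach a given accuracy. The following question has therefore remained open.

\begin{center}
\fbox{\parbox{0.9\linewidth}{For a general parameterized wave function, possibly with zeros and a singular QGT, can the error bound of the exact variational principle be attained with polynomially many Born samples? If so, how many are needed?}}
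\end{center}

\subsection{Contribution and Challenges}

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|}
\hline
Algorithm & Cost of accuracy $\epsilon$ & Access\\
\hline
Regularized Dirac--Frenkel \citep{feischl2024} & Sums over all configurations & Exact inner products\\
\hline
Standard t-VMC (see \citealp{sinibaldi2023}) & Biased or exponential & Unnormalized\\
\hline
Projected t-VMC \citep{sinibaldi2023} & No bound known & Unnormalized\\
\hline
Blurred sampling \citep{wan2026} & No bound known & Unnormalized\\
\hline
PDR-VMC (\textbf{This Work}) & $\mathcal{O}(\epsilon^{-6})$ & Unnormalized\\
\hline
PDR-VMC (\textbf{This Work}) & $\mathcal{O}(\epsilon^{-4})$ & Normalized\\
\hline
Lower Bound (\textbf{This Work}) & $\Omega(\epsilon^{-4})$ & Either\\
\hline
\end{tabular}
\caption{Worst-case guarantees for general parameterized wave functions. Accuracy is the state error in excess of the expressivity error. The lower bound applies to guarantees that do not depend on the number of parameters.}
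\end{table}

We answer the first question affirmatively, and we determine the optimal dimension-free rate for normalized wave functions (Theorems \ref{thm:real} and \ref{thm:lower}). We also obtain a global last-iterate guarantee for ground states (Theorem \ref{thm:ground}).

Our starting point is the work of \citet{mondal2024} on constrained Markov decision processes. Their gradient estimate contains an advantage function that is unbounded, but whose second moment over actions is bounded in every state. They average the estimate over all actions, after which the Cauchy--Schwarz inequality bounds its covariance by the Fisher matrix. The local energy of VMC has the same structure. For one term of the Hamiltonian, treat the spins on which it acts as the action and the remaining spins as the state. The local energy of that term is unbounded, but its conditional second moment is at most the squared norm of the term. Their argument then gives an estimator that is insensitive to zeros (Lemma \ref{lem:block}).

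The harder obstacle is the QGT. A tangent vector can be supported on configurations that are far from every sampled one, so no local averaging reveals its norm. We avoid the QGT with a second device from the same paper, the quadratically regularized Lagrange multiplier. We treat the Schr\"odinger equation as a constraint. Its multiplier has exponentially many entries and cannot be stored. However, regularization makes it the difference between the current state and a geometric average over past states, each of which can be sampled. We show that a best response to the multiplier keeps it small, and that a small multiplier forces a small simulation error. No linear system is solved and no nonconvex subproblem has to converge.

The last difficulty is cost. The gradient must be known to accuracy $\epsilon^2$ throughout the evolution, and re-estimating it at each step takes $\epsilon^{-6}$ samples in total. For normalized states, we derive an exact recursion for the gradient whose increments have small variance even at zeros. This gives the optimal rate with a constant number of samples per step.

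\subsection{Related Works}

\noindent\textbf{Variational dynamics with exact inner products:} The a posteriori bound is classical \citep{lubich2008}. \citet{feischl2024} extend it to singular parameterizations by regularizing the least-squares problem, and they also treat gradient flows. \citet{raviola2026} prove a posteriori bounds for a version with inertia. Our bound has the same form and also accounts for the sampling.

\noindent\textbf{Variational Monte Carlo:} Projected t-VMC \citep{sinibaldi2023} avoids the QGT by minimizing a nonconvex infidelity at each step. \citet{gacon2024} follow a related approach on quantum hardware. Blurred sampling \citep{wan2026} removes the bias of the force by a local perturbation of the samples, and is close in spirit to Lemma \ref{lem:block}. Further remedies for missing support are proposed by \citet{krinitsin2026}, \citet{chen2026} and \citet{ding2026}. An unbiased force estimator is thus not new by itself. For ground states, \citet{abrahamsen2024} prove convergence to stationary points under moment assumptions, which \citet{grohs2026} show to fail in general.

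\noindent\textbf{Other borrowed tools:} Steering against an accumulated error is the extremal shift rule of \citet{krasovskii1988}, which is related to approachability \citep{blackwell1956}. Our recursive gradient estimate follows the pattern of \citet{nguyen2017} and \citet{cutkosky2019}.

\section{Notations}

We regard $\mathbb{C}^{\X}$ as a real Hilbert space with $\langle u,v\rangle=\re(u^\dagger v)$. The adjoint of $V\in\mathbb{C}^{\X\times d}$ is then $V^*u=\re(V^\dagger u)\in\mathbb{R}^d$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. For $C\subseteq\X$, $u_C$ and $V_C$ consist of the rows indexed by $C$. Table \ref{tab:notation} lists the other recurring symbols.

\begin{table}[h]
\centering
\begin{tabular}{c|c}
Notation & Definition\\
\hline
$\psi_\theta$, $J_\theta$ & Unit state and its Jacobian\\
$\Gamma_\theta$, $f_\theta$, $L$ & Generator, target velocity and norm bound, see (\ref{eq:generator})\\
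$\delta(\theta)$ & Expressivity error, see (\ref{eq:defect})\\
$T$, $K$, $\eta=T/K$ & Time horizon, number of steps and step size\\
$W$ & Bound on the parameter speed\\
$\tau$, $\gamma=1-\eta\tau$ & Regularization parameter and contraction factor\\
$\lambda_k$, $g_k$ & Multiplier and primal gradient, see (\ref{eq:dual})\\
$Q$, $R$ & Dimensionless constants, see (\ref{eq:QR})
\end{tabular}
\caption{Recurring symbols. A subscript $k$ abbreviates $\theta_k$, as in $\psi_k$, $J_k$, $\Gamma_k$, $f_k$.}
\label{tab:notation}
\end{table}

\section{Formulation}

Let $\X$ be a finite set of configurations and $H$ a Hermitian operator on $\mathbb{C}^{\X}$.

\begin{assumption}\label{ass:local}
$H=\sum_jH_j$ is a finite sum of Hermitian terms with known bounds $\|H_j\|\le\Lambda_j$. Each $H_j$ is block diagonal for some partition of $\X$ into blocks of size at most $A$. Given $j$ and $x$, we can compute the block $C$ containing $x$ and the corresponding submatrix $H_{j,C}$. We write $\Lambda=\sum_j\Lambda_j$.
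\end{assumption}

Terms acting on $\ell$ qubits have $A=2^\ell$. Pauli strings of any weight have $A=2$, which covers fermionic Hamiltonians. No geometric locality or sign condition is required.

An ansatz is a continuously differentiable map from $\theta\in\mathbb{R}^d$ to unit vectors $\psi_\theta\in\mathbb{C}^{\X}$. It is accessed through two oracles. A \emph{sample} at $\theta$ returns an independent $x\sim|\psi_\theta|^2$. An \emph{evaluation} at $(\theta,x)$ returns $\Psi_\theta(x)$ and $\nabla_\theta\Psi_\theta(x)$, where $\Psi_\theta=Z_\theta\psi_\theta$ and $Z_\theta>0$ is differentiable and unknown. The ansatz is \emph{normalized} if $Z_\theta\equiv1$, as for autoregressive networks \citep{sharir2020}. Differentiating $\|\psi_\theta\|^2=1$ gives
\begin{equation}\label{eq:orth}
J_\theta^*\psi_\theta=0.
\end{equation}

Let $E_\theta=\psi_\theta^\dagger H\psi_\theta$. The state should move with velocity $f_\theta=\Gamma_\theta\psi_\theta$, where
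\begin{equation}\label{eq:generator}
(\Gamma_\theta,L)=(-\ii H,\ \Lambda)\ \text{ in real time},\qquad(\Gamma_\theta,L)=(E_\theta-H,\ 2\Lambda)\ \text{ in imaginary time}.
\end{equation}
In both cases $\|\Gamma_\theta\|\le L$. For a speed limit $W>0$ chosen by the user, the expressivity error is
\begin{equation}\label{eq:defect}
\delta(\theta)=\min_{\|w\|\le W}\|J_\theta w-f_\theta\|.
\end{equation}
This is the Dirac--Frenkel residual, with the speed limit in the role of the usual diagonal shift. Indeed, the minimizer of $\|J_\theta w-f_\theta\|^2+\mu^2\|w\|^2$ has norm at most $L/\mu$. For $W=L/\mu$, the quantity $\delta(\theta)$ is therefore at most the regularized defect of \citet{feischl2024}. As usual, a global phase can be included among the parameters.

In real time, our goal is to compute $\theta_1,\dots,\theta_K$ from $\theta_0$ so that $\|\psi_k-e^{-\ii Hk\eta}\psi_0\|$ is essentially bounded by $\eta\sum_{l<k}\delta(\theta_l)$.

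\section{Algorithm Design}

Attach a multiplier $\lambda\in\mathbb{C}^{\X}$ to the constraint $J_\theta w=f_\theta$, and form the regularized Lagrangian
\[
\mathcal{L}_\tau(w,\lambda)=\langle\lambda,J_\theta w-f_\theta\rangle-\frac\tau2\|\lambda\|^2 .
\]
Throughout, $\tau\ge\max\{L,1/T\}$ and $\eta\tau\le1/2$. The dual update is a gradient ascent step in which $\eta J_kw$ is replaced by the actual change of the state:
\begin{equation}\label{eq:dual}
\lambda_0=0,\qquad\lambda_{k+1}=(1-\eta\tau)\lambda_k+\psi_{k+1}-\psi_k-\eta f_k,\qquad g_k\triangleq J_k^*\lambda_k .
\end{equation}
The ideal primal update minimizes $\mathcal{L}_\tau(\cdot,\lambda_k)$ over $\|w\|\le W$, which gives $w=-Wg_k/\|g_k\|$. Hence the algorithm needs only an estimate of the $d$-dimensional vector $g_k$. The multiplier itself appears only in the analysis.

Algorithm \ref{alg:sample} contains the two estimators that we use. The matrix $V$ is never formed, since only the rows in one block are evaluated. The states $\phi_l$ are positive multiples of $\psi_l$, supplied by Algorithm \ref{alg:main}.

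\begin{algorithm}[h]
\caption{Sampling Procedure}\label{alg:sample}
\begin{algorithmic}[1]
\Function{Block}{$\phi,V,\alpha,\beta$}\Comment{$\phi$ is a positive multiple of some $\psi_\theta$}
\State Draw $j$ with probability $\Lambda_j/\Lambda$ and, independently, $x\sim|\psi_\theta|^2$
\State $C\gets$ the block of $H_j$ containing $x$, \quad $\hat H\gets(\Lambda/\Lambda_j)H_{j,C}$
\If{real time} $\hat\Gamma\gets-\ii\hat H$
\Else
\State Draw an independent copy $(C',\hat H')$ of $(C,\hat H)$
\State $\hat E\gets\phi_{C'}^\dagger\hat H'\phi_{C'}/\|\phi_{C'}\|^2$, \quad $\hat\Gamma\gets\hat E-\hat H$
\EndIf
\State \Return $\re\big[V_C^\dagger(\alpha+\beta\hat\Gamma)\phi_C\big]/\|\phi_C\|^2$
\EndFunction
\Function{Past}{$k,V$}
\State Draw $s\in\{1,2,\dots\}$ with probability $(1-\gamma)\gamma^{s-1}$
\If{$s\le k$} \Return $\Block(\phi_{k-s},V,1,1/\tau)$
\Else\ \Return $\Block(\phi_0,V,1,0)$
\EndIf
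\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:block}
Under Assumption \ref{ass:local}, for $\alpha,\beta\ge0$, the output $\hat v$ of $\Block(\psi_\theta,V,\alpha,\beta)$ satisfies
\[
\E[\hat v]=V^*(\alpha+\beta\Gamma_\theta)\psi_\theta,\qquad\E[\hat v\otimes\hat v]\preceq(\alpha+\beta L)^2\,V^*V .
\]
In particular, $\E\|\hat v\|^2\le(\alpha+\beta L)^2\|V\|_F^2$.
\end{lemma}

For $V=J_\theta$, the matrix $V^*V$ is the real part of the QGT, and the lemma is the counterpart of the Fisher-matrix bound of \citet{mondal2024}. The textbook estimator multiplies two ratios with denominator $\psi_\theta(x)$, and the product need not have a bounded second moment. Summing over the block separates the two factors.

\begin{lemma}\label{lem:past}
Let $y_k=\psi_k-\lambda_k$. Then $\|y_k\|\le2$, $g_k=-J_k^*y_k$, and
\begin{align}
y_{k+1}&=\gamma y_k+\eta(\tau+\Gamma_k)\psi_k,\label{eq:y}\\
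g_{k+1}&=\gamma g_k-\eta J_k^*f_k-(J_{k+1}-J_k)^*y_{k+1}.\label{eq:g}
\end{align}
Suppose that Assumption \ref{ass:local} holds and $\phi_l=\psi_l$ for all $l$. Given the past iterates and $V$, the output $\hat v$ of $\Past(k,V)$ satisfies $\E[\hat v]=V^*y_k$ and $\E\|\hat v\|^2\le4\|V\|_F^2$.
\end{lemma}

The last term of (\ref{eq:g}) does the work of the QGT. Differentiating (\ref{eq:orth}) in a direction $w$ gives $J_\theta^*J_\theta w=-(\partial_wJ_\theta)^*\psi_\theta$, and the right-hand side is an inner product with a state that can be sampled.

Algorithm \ref{alg:main} uses (\ref{eq:g}) directly for a normalized ansatz. Otherwise, it estimates the changes of $Z_\theta$ along the path and computes $g_k=-J_k^*y_k$ from a fresh batch of size $n$.

\begin{algorithm}[h]
\caption{Primal-Dual Regularized Variational Monte Carlo (PDR-VMC)}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta_0,T,K,\tau,W$, and a batch size $n$ if the ansatz is not normalized
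\State $\hat g_0\gets0$, $\hat Z_0\gets1$. Throughout, $\phi_k$ denotes $\Psi_k/\hat Z_k$, and every call uses fresh randomness.
\For{$k\in\{0,\dots,K-1\}$}
\State $\omega_k\gets-W\hat g_k/\|\hat g_k\|$ (zero if $\hat g_k=0$), \quad $\theta_{k+1}\gets\theta_k+\eta\omega_k$
\If{the ansatz is normalized}
\State $\hat Z_{k+1}\gets1$
\State $\hat g_{k+1}\gets\gamma\hat g_k-\eta\,\Block(\psi_k,J_k,0,1)-\Past(k+1,J_{k+1}-J_k)$
\Else
\State $\hat r_k\gets$ mean of $\re[\Psi_{k+1}(x)/\Psi_k(x)]$ over $n$ samples $x\sim|\psi_k|^2$
\State $\hat Z_{k+1}\gets\hat r_k\hat Z_k$ if $\hat r_k>0$, and $\hat Z_{k+1}\gets\hat Z_k$ otherwise
\State $\hat a_{k+1}\gets$ mean of $\re[\nabla\Psi_{k+1}(x)/\Psi_{k+1}(x)]$ over $n$ samples $x\sim|\psi_{k+1}|^2$
\State $\hat g_{k+1}\gets$ minus the mean of $n$ calls to $\Past\big(k+1,\ (\nabla\Psi_{k+1}-\Psi_{k+1}\hat a_{k+1}^{\mathrm T})/\hat Z_{k+1}\big)$
\EndIf
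\EndFor
\State \textbf{Output:} $\{\theta_k\}_{k=1}^K$
\end{algorithmic}
\end{algorithm}

A normalized step uses at most $4$ samples and $6A$ evaluations. An unnormalized step uses $\mathcal{O}(n)$ samples and $\mathcal{O}(nA)$ evaluations. Each call to $\Block$ takes $\mathcal{O}(A^2+Ad)$ further arithmetic operations.

\section{Convergence Analysis}

We make one assumption on the ansatz. It concerns only the ball $\{\theta:\|\theta-\theta_0\|\le WT\}$, which contains all the iterates.

\begin{assumption}\label{ass:smooth}
On this ball, $\|J_\theta\|_F\le G$ and $\|J_\theta-J_{\theta'}\|_F\le B\|\theta-\theta'\|$.
\end{assumption}

The first condition bounds the trace of the QGT by $G^2$. Amplitudes may vanish, log-derivatives may be unbounded, and the rank of $J_\theta$ may change.

For example, let $\psi_\theta(x)=\prod_{l=1}^Nu_{l,\theta}(x_l|x_{<l})$ be autoregressive. Suppose that each unit vector $u_{l,\theta}(\cdot|x_{<l})$ is twice continuously differentiable and satisfies Assumption \ref{ass:smooth} with constants $G_0,B_0$. Summing successively over $x_N,\dots,x_1$ shows that the norm of such a product is at most the product of the largest norms of its factors. The product rule then gives $G\le NG_0$ and $B\le NB_0+N^2G_0^2$, whatever the zeros of the factors.

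Our bounds are expressed through
\begin{equation}\label{eq:QR}
Q=\tau T\ge1,\qquad R=1+T^2\left[(GW+L)^2+BW^2\right].
\end{equation}

\subsection{Analysis of the Outer Loop}

Define the gradient errors $\zeta_k=\min\{\|\hat g_k-g_k\|,2G\}$ and $\zeta=\max_{k<K}\E[\zeta_k]$. The next lemma splits the multiplier into a part caused by the ansatz and a part caused by sampling and discretization.

\begin{lemma}\label{lem:outer}
Under Assumption \ref{ass:smooth}, there are nonnegative random variables $D_k,\nu_k,S$ such that, on every run and for every $k\le K$,
\begin{gather}
\|\lambda_k\|\le D_k+\nu_k,\qquad D_k\le\frac1\tau\max_{l<K}\delta(\theta_l),\label{eq:split}\\
D_k+\eta\tau\sum_{l<k}D_l=\eta\sum_{l<k}\delta(\theta_l),\qquad\nu_k+\eta\tau\sum_{l<k}\nu_l\le S.\label{eq:sums}
\end{gather}
Moreover,
\begin{equation}\label{eq:S}
\E[S]\le\frac{R}{2K}+2\sqrt{4QTW\zeta+\frac{QR}{K}} .
\end{equation}
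\end{lemma}

The proof compares $\omega_k$ with the minimizer in (\ref{eq:defect}) only through their inner products with $g_k$. The two velocities need not be close, which is why the spectrum of the QGT plays no role.

\subsection{Analysis of the Gradient Estimates}

\begin{lemma}\label{lem:inner}
Let Assumptions \ref{ass:local} and \ref{ass:smooth} hold.
\begin{enumerate}
\item[(a)] For the normalized update, $TW\zeta\le2R/\sqrt{QK}$.
\item[(b)] For the unnormalized update with $K\ge4R$, $TW\zeta\le54\sqrt R\,(n^{-1/2}+R/K)$.
\end{enumerate}
\end{lemma}

Part (b) needs no bound on $Z_\theta$ or its derivatives. Substituting the lemma into (\ref{eq:S}) determines the parameters.

\begin{corollary}\label{cor:param}
There is a universal constant $\bar C$ with the following property. Let Assumptions \ref{ass:local} and \ref{ass:smooth} hold, let $\epsilon\in(0,1]$, and choose
\begin{align*}
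\text{normalized:}&\quad K=\lceil\bar CQR^2\epsilon^{-4}\rceil,\\
\text{unnormalized:}&\quad K=\lceil\bar CQR^{3/2}\epsilon^{-2}\rceil,\quad n=\lceil\bar CQ^2R\,\epsilon^{-4}\rceil .
\end{align*}
Then $\eta\tau\le1/2$, $R/K\le\epsilon/4$ and $\E[S]\le\epsilon/2$. The total number of samples is $\mathcal{O}(QR^2\epsilon^{-4})$ and $\mathcal{O}(Q^3R^{5/2}\epsilon^{-6})$, respectively. The number of evaluations is larger by a factor $\mathcal{O}(A)$.
\end{corollary}

\subsection{Simulation Error and Ground-State Error}

\begin{theorem}\label{thm:real}
Let Assumptions \ref{ass:local} and \ref{ass:smooth} hold, and run Algorithm \ref{alg:main} in real time with the parameters of Corollary \ref{cor:param}. There is a random variable $\xi\ge0$ with $\E[\xi]\le\epsilon$ such that, simultaneously for all $k\le K$,
\[
\big\|\psi_{\theta_k}-e^{-\ii Hk\eta}\psi_{\theta_0}\big\|\le\sqrt{1+\frac{\Lambda^2}{\tau^2}}\;\eta\sum_{l<k}\delta(\theta_l)+\xi .
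\]
\end{theorem}

\begin{theorem}\label{thm:ground}
Let $\Pi$ project onto the ground space of $H$. Suppose that all other eigenvalues exceed the ground energy by at least $\Delta\in(0,2\Lambda]$, and that $\|\Pi\psi_{\theta_0}\|\ge\rho>0$. For $\epsilon,p\in(0,1)$, put
\[
s=\min\{\epsilon,\rho\}/100,\qquad T=10\Delta^{-1}\log(1/s),\qquad\tau=2\Lambda .
\]
Let Assumptions \ref{ass:local} and \ref{ass:smooth} hold, and run Algorithm \ref{alg:main} in imaginary time with the parameters that Corollary \ref{cor:param} assigns to the accuracy $ps$. Write $\bar\delta=\max_{k<K}\delta(\theta_k)$. With probability at least $1-p$,
\[
\bar\delta\le\frac{\rho\Delta}{100}\quad\text{implies}\quad\|(1-\Pi)\psi_{\theta_K}\|\le\frac{22\,\bar\delta}{\Delta}+\epsilon .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $\epsilon\in(0,1/10]$ and an integer $r\ge1$. There are a single-qubit Hamiltonian with $\Lambda=1$ and a family of normalized ans\"atze on $r+\mathcal{O}(\log(1/\epsilon))$ qubits with the following properties. Every member has $d=\mathcal{O}(\epsilon^{-2})$, $G=W=2$, $B=5$ and $\delta\equiv0$. Let $\hat\theta$ be the output of any randomized algorithm that uses at most $\epsilon^{-4}/4000$ samples and $2^{r-1}$ evaluations, at arbitrary parameters. Then, for some member and for $T=\pi/2$, $\theta_0=0$,
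\[
\E\big\|\psi_{\hat\theta}-e^{-\ii HT}\psi_{\theta_0}\big\|>\epsilon .
\]
\end{theorem}

Theorems \ref{thm:real} and \ref{thm:lower} show that the dimension-free sample complexity of variational dynamics with a normalized ansatz is $\Theta(\epsilon^{-4})$. We add four remarks on their scope.

Firstly, the cost is polynomial in $T$, $\Lambda$, $G$, $B$ and $W$. There is no exponential growth in time. The choice $\tau=\Lambda$ gives the factor $\sqrt2$ in Theorem \ref{thm:real}. Multiplying $\tau$ by $M$ lowers this factor to at most $1+1/(2M^2)$ and multiplies the normalized cost by $M$. The algorithm does not need to know $\delta$.

Secondly, as in the classical a posteriori bound, the residual is evaluated along the computed path, which may differ from the path of the exact method. An a priori bound follows. Suppose that $\delta(\theta)\le\delta_0$ whenever $\theta$ lies in the ball of Assumption \ref{ass:smooth} and $\psi_\theta$ is within distance $\varrho$ of the exact orbit. On the event $\sqrt2T\delta_0+\xi\le\varrho$, induction on $k$ bounds every error by $\sqrt2T\delta_0+\xi$. Whether a particular ansatz has a small residual is a separate question, which we do not address.

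Thirdly, we assume access to Born samples and prove nothing about the mixing of Markov chains. If a run draws $M$ samples, each within total variation $\epsilon/M$ of its target given the past, then a coupling shows that the expected error grows by at most $2\epsilon$.

Finally, Theorem \ref{thm:lower} is an oracle bound for algorithms that output a parameter of the given ansatz, and its instances have $d$ of order $\epsilon^{-2}$. It leaves room for better rates at fixed $d$. For unknown normalization, our bounds place the optimal exponent between $4$ and $6$ and do not determine it.

\section{Conclusions}

Zeros of the wave function and a singular QGT do not prevent efficient variational Monte Carlo dynamics. Block averaging and a regularized multiplier recover the Dirac--Frenkel error bound from polynomially many Born samples, at the optimal dimension-free rate for normalized wave functions. The same algorithm finds gapped ground states up to the expressivity error. It remains to close the gap for unknown normalization, to sharpen the dependence on the time horizon, and to treat unbounded Hamiltonians in the continuum. It would also be useful to bound the error of local observables by a local residual, since the global residual typically grows with the system size.

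\appendix

\section{Proof of Lemma \ref{lem:block}}

Write $\psi=\psi_\theta$. Given $j$, a block $C$ is drawn with probability $\|\psi_C\|^2$. Blocks with $\psi_C=0$ are never drawn, but they also contribute nothing to $\psi$ or to $H_j\psi$. Hence
\[
\E\left[\frac{V_C^\dagger\psi_C}{\|\psi_C\|^2}\right]=V^\dagger\psi,\qquad\E\left[\frac{V_C^\dagger\hat H\psi_C}{\|\psi_C\|^2}\right]=\sum_j\sum_CV_C^\dagger H_{j,C}\psi_C=V^\dagger H\psi .
\]
Taking $V=\psi$ shows that $\E[\hat E]=E_\theta$. Since $\hat E$ is independent of $(C,\hat H)$, the formula for the mean follows in both real and imaginary time.

We have $\|\hat H\|\le\Lambda$ and $|\hat E|\le\Lambda$, so $\|\hat\Gamma\|\le L$. For $w\in\mathbb{R}^d$, the Cauchy--Schwarz inequality within the block gives
\[
(w\cdot\hat v)^2\le(\alpha+\beta L)^2\frac{\|V_Cw\|^2}{\|\psi_C\|^2}.
\]
Given $j$, the last ratio has expectation $\sum_{C:\psi_C\ne0}\|V_Cw\|^2\le\|Vw\|^2$. This proves the semidefinite inequality, and its trace gives the final claim.\qed

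\section{Proof of Lemma \ref{lem:past}}

By (\ref{eq:dual}), $y_{k+1}=\psi_k-\gamma(\psi_k-y_k)+\eta f_k$, which is (\ref{eq:y}). Since $y_0=\psi_0$ and $\eta\tau=1-\gamma$, unrolling the recursion gives
\[
y_k=\gamma^k\psi_0+\sum_{s=1}^k(1-\gamma)\gamma^{s-1}\left(1+\frac{\Gamma_{k-s}}{\tau}\right)\psi_{k-s}.
\]
The weights are exactly the probabilities used by $\Past$. As $1+L/\tau\le2$, we get $\|y_k\|\le2$, and Lemma \ref{lem:block} gives the stated mean and second moment.

Equation (\ref{eq:orth}) yields $g_k=J_k^*(\psi_k-y_k)=-J_k^*y_k$. Together with (\ref{eq:y}), it also yields $J_k^*y_{k+1}=-\gamma g_k+\eta J_k^*f_k$. Substituting this into $g_{k+1}=-J_k^*y_{k+1}-(J_{k+1}-J_k)^*y_{k+1}$ proves (\ref{eq:g}).\qed

\section{Proof of Lemma \ref{lem:outer}}

\textbf{Step 1:} Write $\delta_k=\delta(\theta_k)$, and let $w_k$ attain the minimum in (\ref{eq:defect}). The vector $\omega_k$ minimizes $\hat g_k\cdot w$ over $\|w\|\le W$. Therefore
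\[
g_k\cdot(\omega_k-w_k)\le(g_k-\hat g_k)\cdot(\omega_k-w_k)\le2W\|\hat g_k-g_k\| .
\]
Lemma \ref{lem:past} gives $\|g_k\|\le2G$, so the left-hand side is also at most $4WG$. It is thus at most $2W\zeta_k$, and
\[
\langle\lambda_k,J_k\omega_k-f_k\rangle=g_k\cdot(\omega_k-w_k)+\langle\lambda_k,J_kw_k-f_k\rangle\le2W\zeta_k+\delta_k\|\lambda_k\| .
\]
Put $e_k=4\eta W\zeta_k+\eta^2(GW+L)^2$. Expanding the square and using $\|J_k\omega_k-f_k\|\le GW+L$, we obtain
\[
\|\gamma\lambda_k+\eta(J_k\omega_k-f_k)\|^2\le(\gamma\|\lambda_k\|+\eta\delta_k)^2+e_k .
\]
Assumption \ref{ass:smooth} gives $\|\psi_{k+1}-\psi_k-\eta J_k\omega_k\|\le\eta^2BW^2/2$. By (\ref{eq:dual}),
\begin{equation}\label{eq:onestep}
\|\lambda_{k+1}\|\le\sqrt{(\gamma\|\lambda_k\|+\eta\delta_k)^2+e_k}+\tfrac12\eta^2BW^2 .
\end{equation}

\noindent\textbf{Step 2:} Starting from $D_0=P_0=\Phi_0=0$, define
\[
D_{k+1}=\gamma D_k+\eta\delta_k,\qquad P_{k+1}=\gamma P_k+\tfrac12\eta^2BW^2,\qquad\Phi_{k+1}=\gamma^2\Phi_k+e_k,
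\]
and let $\nu_k=P_k+\sqrt{\Phi_k}$. Suppose that $\|\lambda_k\|\le D_k+\nu_k$. For nonnegative numbers, $\sqrt{(a+b)^2+e}\le a+\sqrt{b^2+e}$. Apply this in (\ref{eq:onestep}) with $a=D_{k+1}+\gamma P_k$ and $b=\gamma\sqrt{\Phi_k}$. The result is $\|\lambda_{k+1}\|\le D_{k+1}+\nu_{k+1}$. The bound on $D_k$ follows by summing a geometric series. This proves (\ref{eq:split}).

\noindent\textbf{Step 3:} For any sequence $z_k$, the quantity $z_k+\eta\tau\sum_{l<k}z_l$ changes by $z_{k+1}-\gamma z_k$ from step $k$ to step $k+1$. For $z=D$ the change is $\eta\delta_k$. For $z=P$ it is $\eta^2BW^2/2$, and for $z=\sqrt\Phi$ it is nonnegative. Hence (\ref{eq:sums}) holds with
\[
S=\tfrac12K\eta^2BW^2+\sqrt{\Phi_K}+\eta\tau\sum_{l<K}\sqrt{\Phi_l}.
\]
The first term is at most $R/(2K)$. Since $1-\gamma^2\ge\eta\tau$,
\[
\E[\Phi_k]\le\frac{4W\zeta+\eta(GW+L)^2}{\tau}\le\frac{4TW\zeta+R/K}{Q}.
\]
The square roots in $S$ have total weight $1+Q\le2Q$. Jensen's inequality now gives (\ref{eq:S}).\qed

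\section{Proof of Lemma \ref{lem:inner}}

\subsection{Normalized Update}

Condition on all randomness up to the computation of $\hat g_k$. This fixes $\theta_0,\dots,\theta_{k+1}$ and hence $y_{k+1}$. By Lemmas \ref{lem:block} and \ref{lem:past},
\[
\hat g_{k+1}-g_{k+1}=\gamma(\hat g_k-g_k)+\chi_k,
\]
where $\chi_k$ is a sum of two conditionally independent centered vectors. Its conditional second moment is at most
\[
\eta^2L^2G^2+4\|J_{k+1}-J_k\|_F^2\le\eta^2(LG+2BW)^2 .
\]
Since $\hat g_0=g_0$,
\[
\E\|\hat g_k-g_k\|^2\le\frac{\eta^2(LG+2BW)^2}{1-\gamma^2}\le\frac\eta\tau(LG+2BW)^2=\frac{T^2(LG+2BW)^2}{QK}.
\]
The claim follows from $T^2W(LG+2BW)\le2R$.

\subsection{Unnormalized Update}

\textbf{Step 1:} We first control the estimated normalization. Let $X_k=\hat r_kZ_k/Z_{k+1}$, which is the sample mean of $\re[\psi_{k+1}(x)/\psi_k(x)]$. Put $h_k=\|\psi_{k+1}-\psi_k\|\le\eta GW\le\sqrt R/K$. Given everything that precedes these samples, $X_k$ has mean
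\[
\mu_k=\langle\psi_k,\psi_{k+1}\rangle=1-h_k^2/2\ge1/2 .
\]
Its conditional variance is at most $h_k^2/n$, because $\E_{x\sim|\psi_k|^2}|\psi_{k+1}(x)/\psi_k(x)-1|^2\le h_k^2$. Thus $M_k=\prod_{l<k}(X_l/\mu_l)$ is a martingale of mean one, and
\[
\E[(M_K-1)^2]\le\left(1+\frac{4R}{K^2n}\right)^K-1\le e^{1/n}-1\le\frac2n,
\]
where we used $K\ge4R$. Doob's inequality gives $\E[\max_k(M_k-1)^2]\le8/n$.

Let $c_k=\prod_{l<k}X_l$ and $Y=\max_{k\le K}|c_k-1|$. Since $1-R/(2K)\le\prod_{l<k}\mu_l\le1$, we have $|c_k-1|\le|M_k-1|+R/(2K)$. Consequently,
\begin{equation}\label{eq:Y}
\sqrt{\E[Y^2]}\le u\triangleq\frac3{\sqrt n}+\frac RK,\qquad\Pr(Y>1/2)\le2u .
\end{equation}
On the event $Y\le1/2$, every $\hat r_k$ is positive. Hence $\phi_k=(Z_0/c_k)\psi_k$ and $|c_l/c_k-1|\le4Y$ for all $k,l$.

\noindent\textbf{Step 2:} Fix $k\ge1$, since $\zeta_0=0$. Let $b_k=\nabla\log Z_k-\hat a_k$. Wherever $\psi_k(x)\neq0$,
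\[
\frac{\nabla\Psi_k(x)}{\Psi_k(x)}=\nabla\log Z_k+\frac{\nabla\psi_k(x)}{\psi_k(x)} .
\]
By (\ref{eq:orth}), the real part of the last term has mean zero. Its second moment is at most $G^2$. Thus $\E\|b_k\|^2\le G^2/n$. Put $V_k=J_k+\psi_kb_k^{\mathrm T}$. Using (\ref{eq:orth}) again,
\[
\E\|V_k\|_F^2=\E\|J_k\|_F^2+\E\|b_k\|^2\le2G^2 .
\]
On the event $Y\le1/2$, the matrix passed to $\Past$ in the computation of $\hat g_k$ equals $(Z_0/c_k)V_k$.

\noindent\textbf{Step 3:} Let $v_1,\dots,v_n$ be the outputs that these $n$ calls would produce, with the same random draws, if they used $V_k$ and the unit states $\psi_l$. Let $l_1,\dots,l_n$ be the indices of the states they select. Given everything that precedes the calls, the $v_i$ are independent, and Lemma \ref{lem:past} shows that their mean is
\[
V_k^*y_k=-g_k+\langle\psi_k,y_k\rangle b_k .
\]
The same lemma gives $\E\|v_i\|^2\le8G^2$. On the event $Y\le1/2$, the homogeneity of $\Block$ in $\phi$ and $V$ yields $\hat g_k=-\frac1n\sum_i(c_{l_i}/c_k)v_i$. On that event,
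\[
\|\hat g_k-g_k\|\le\frac{4Y}{n}\sum_i\|v_i\|+\Big\|\frac1n\sum_iv_i-V_k^*y_k\Big\|+2\|b_k\| .
\]
By the Cauchy--Schwarz inequality and (\ref{eq:Y}), the three terms have expectations at most $12Gu$, $3G/\sqrt n$ and $2G/\sqrt n$. Off that event we use $\zeta_k\le2G$, which contributes at most $4Gu$. Therefore
\[
\E[\zeta_k]\le16Gu+\frac{5G}{\sqrt n}\le54G\left(\frac1{\sqrt n}+\frac RK\right).
\]
The claim follows from $TWG\le\sqrt R$.\qed

\section{Proof of Corollary \ref{cor:param}}

Recall that $Q,R\ge1$. For $\bar C\ge4$, both choices give $\eta\tau=Q/K\le1/4$ and $R/K\le\epsilon/4$, so Lemma \ref{lem:inner} applies. Both also give $R/K\le QR/K\le\epsilon^2/\bar C$. In the normalized case,
\[
4QTW\zeta\le8R\sqrt{Q/K}\le8\epsilon^2/\sqrt{\bar C}.
\]
In the unnormalized case,
\[
4QTW\zeta\le216\,Q\sqrt R\,(n^{-1/2}+R/K)\le432\,\epsilon^2/\sqrt{\bar C}.
\]
By (\ref{eq:S}), $\E[S]\le43\,\bar C^{-1/4}\epsilon$, which is at most $\epsilon/2$ for large $\bar C$. The numbers of samples are $\mathcal{O}(K)$ and $\mathcal{O}(Kn)$, respectively.\qed

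\section{Proof of Theorem \ref{thm:real}}

Let $U=e^{-\ii\eta H}$ and $\kappa=\sqrt{1+\Lambda^2/\tau^2}\in[1,\sqrt2]$. By (\ref{eq:dual}), $y_{k+1}=(1-\ii\eta H)\psi_k-\gamma\lambda_k$. Subtracting $Uy_k=U\psi_k-U\lambda_k$ gives
\[
y_{k+1}-Uy_k=(1-\ii\eta H-U)\psi_k+(U-\gamma)\lambda_k .
\]
The first term has norm at most $\eta^2\Lambda^2/2$. For real $x$ with $|x|\le\eta\Lambda$,
\[
|e^{-\ii x}-\gamma|^2=(1-\gamma)^2+2\gamma(1-\cos x)\le\eta^2(\tau^2+\Lambda^2),
\]
so $\|U-\gamma\|\le\kappa\eta\tau$. Since $U$ is unitary, $y_0=\psi_0$ and $\psi_k=y_k+\lambda_k$,
\[
\|\psi_k-U^k\psi_0\|\le\kappa\Big(\|\lambda_k\|+\eta\tau\sum_{l<k}\|\lambda_l\|\Big)+\frac{K\eta^2\Lambda^2}{2}\overset{(a)}{\le}\kappa\eta\sum_{l<k}\delta(\theta_l)+\kappa S+\frac{R}{2K},
\]
where $(a)$ uses (\ref{eq:split}) and (\ref{eq:sums}). Set $\xi=\kappa S+R/(2K)$. Corollary \ref{cor:param} gives $\E[\xi]\le\epsilon/\sqrt2+\epsilon/8\le\epsilon$.\qed

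\section{Proof of Theorem \ref{thm:ground}}

The parameters satisfy $\tau=L\ge\Delta\ge1/T$. By Corollary \ref{cor:param} and Markov's inequality, $S\le s$ with probability at least $1-p$. We work on this event and assume that $\bar\delta\le\rho\Delta/100$. Lemma \ref{lem:outer} gives
\begin{equation}\label{eq:small}
\|\lambda_k\|\le\bar\delta/\tau+\nu_k\le\bar\delta/\Delta+s\le1/2,
\end{equation}
so $\|y_k\|\ge1/2$ for all $k$.

\noindent\textbf{Step 1:} For $v\ne0$, let $\alpha(v)\in[0,\pi/2]$ be the polar angle of the point $(\|\Pi v\|,\|(1-\Pi)v\|)$. The map from $v$ to this point is $1$-Lipschitz and preserves norms. Hence $\|v-v'\|\ge\|v\|\sin|\alpha(v)-\alpha(v')|$, which implies
\begin{equation}\label{eq:angle}
|\alpha(v)-\alpha(v')|\le\frac\pi2\frac{\|v-v'\|}{\|v\|}.
\end{equation}
Write $\alpha_k=\alpha(y_k)$. Substituting $\psi_k=y_k+\lambda_k$ into (\ref{eq:y}) gives
\[
y_{k+1}=y_k'+\eta(\tau+\Gamma_k)\lambda_k,\qquad y_k'\triangleq(1+\eta\Gamma_k)y_k .
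\]
The operator $1+\eta\Gamma_k$ is positive definite. It equals a number $b\in[1,3/2]$ on the ground space and is at most $b-\eta\Delta$ on the orthogonal complement. If $\alpha_k<\pi/2$, it follows that $\tan\alpha(y_k')\le(1-\eta\Delta/2)\tan\alpha_k$. For $t\ge0$ and $q\in[0,1]$,
\[
\arctan t-\arctan(qt)=\int_q^1\frac{t\,dx}{1+x^2t^2}\ge\frac{(1-q)t}{1+t^2}.
\]
Define $c=\eta\Delta/\pi\le1$ and $h(z)=\min\{z,\pi/2-z\}$ for $z\in\mathbb{R}$. Then
\[
\alpha(y_k')\le\alpha_k-\frac{\eta\Delta}{4}\sin2\alpha_k\le\alpha_k-c\,h(\alpha_k),
\]
and this also holds trivially if $\alpha_k=\pi/2$. Since $\|y_{k+1}-y_k'\|\le2\eta\tau\|\lambda_k\|$, (\ref{eq:small}) and (\ref{eq:angle}) give
\begin{equation}\label{eq:alpha}
\alpha_{k+1}\le\alpha_k-c\,h(\alpha_k)+2\pi\eta\bar\delta+2\pi\eta\tau\nu_k .
\end{equation}

\noindent\textbf{Step 2:} Let $\tilde\alpha_k=\alpha_k-2\pi\eta\tau\sum_{l<k}\nu_l$. By (\ref{eq:sums}), $0\le\alpha_k-\tilde\alpha_k\le2\pi s$. As $h$ is $1$-Lipschitz, (\ref{eq:alpha}) implies $\tilde\alpha_{k+1}\le F(\tilde\alpha_k)$, where
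\[
F(z)=z-c\,(h(z)-z_*),\qquad z_*=2\pi^2\bar\delta/\Delta+2\pi s\le\rho/2 .
\]
The map $F$ is nondecreasing on $\mathbb{R}$, and $\tilde\alpha_0\le\pi/2-\arcsin\rho\le\pi/2-\rho$. Therefore $\tilde\alpha_k\le z_k$, where $z_0=\pi/2-\rho$ and $z_{k+1}=F(z_k)$. The map $F$ fixes $z_*$ and $\pi/2-z_*$, and $F(z)\le z$ between them. So $z_k$ is nonincreasing and stays in $[z_*,z_0]$.

\noindent\textbf{Step 3:} While $z_k>\pi/4$, the quantity $\pi/2-z_*-z_k$ is below $1$ and is multiplied by $1+c$ at each step. It starts at $\rho/2$ or more, and $\log(1+c)\ge c/2$. The first index $k_1$ with $z_{k_1}\le\pi/4$ therefore satisfies
\[
ck_1\le1+2\log(2/\rho)\le2\log(1/s).
\]
From then on, $z_k-z_*$ is multiplied by $1-c$ at each step. Since $cK=\Delta T/\pi\ge3\log(1/s)$, we get $z_K\le z_*+s$. Thus $\alpha_K\le2\pi^2\bar\delta/\Delta+(4\pi+1)s$. Using (\ref{eq:small}) once more,
\[
\|(1-\Pi)\psi_K\|\le\|y_K\|\sin\alpha_K+\|\lambda_K\|\le\alpha_K+2\|\lambda_K\|\le22\,\bar\delta/\Delta+16s .
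\]
Since $16s\le\epsilon$, the theorem follows.\qed

\section{Proof of Theorem \ref{thm:lower}}

\subsection{Construction}

Let $m=\lfloor1/(25\epsilon^2)\rfloor\ge4$. The configurations are $(b,0)$ and $(b,j,z)$, where $b\in\{0,1\}$, $j\in\{1,\dots,m\}$ and $z\in\{0,1\}^r$. We encode them in $1+\lceil\log_2(m+1)\rceil+r$ qubits and give unused strings amplitude zero. The Hamiltonian is $H=|1\rangle\langle1|$ on the qubit $b$.

A member of the family is specified by hidden signs $\sigma_j\in\{\pm1\}$ and hidden strings $z_j\in\{0,1\}^r$. For $\theta=(t,\vartheta_1,\dots,\vartheta_m)$, its nonzero amplitudes are
\[
\psi_\theta(b,0)=\sqrt{\frac{1-1/m}{2}}\;e^{-\ii bt},\qquad\psi_\theta(b,j,z_j)=\frac{1}{\sqrt2\,m}\,e^{\ii\left((\sigma_j-b)t+\sqrt m\,\vartheta_j\right)} .
\]
This is a unit vector, and its Born distribution does not depend on $\theta$ or $\sigma$.

Write the amplitudes as $a_xe^{\ii\ell_x\cdot\theta}$. For $x=(b,j,z_j)$ and $v=(v_0,\dots,v_m)$, we have $\|\ell_x\|^2\le4+m\le2m$ and $(\ell_x\cdot v)^2\le8v_0^2+2mv_j^2$. Hence $\|J_\theta\|_F^2=\sum_xa_x^2\|\ell_x\|^2\le1/2+2\le4$. With $v=\theta-\theta'$,
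\[
\|J_\theta-J_{\theta'}\|_F^2\le\sum_xa_x^2\|\ell_x\|^2(\ell_x\cdot v)^2\le\tfrac12v_0^2+16v_0^2+4\sum_{j\ge1}v_j^2\le25\|v\|^2 .
\]
So Assumption \ref{ass:smooth} holds with $G=2$ and $B=5$. The velocity $w=(1,-\sigma/\sqrt m)$ has norm $\sqrt2\le W$ and satisfies $\ell_x\cdot w=-b$ on the support. Thus $J_\theta w=-\ii H\psi_\theta$ for every $\theta$, and $\delta\equiv0$.

\subsection{Error of an Arbitrary Output}

Let $\varphi=e^{-\ii H\pi/2}\psi_{\theta_0}$. For $\hat\theta=(t,\vartheta)$, put $q_j=e^{\ii\sqrt m\vartheta_j}$ and $d_0=|e^{\ii t}-\ii|$. Keeping only the configurations $(1,0)$ and $(0,j,z_j)$,
\[
\|\psi_{\hat\theta}-\varphi\|^2\ge\frac{1-1/m}{2}\,d_0^2+\frac1{2m^2}\sum_j|q_je^{\ii\sigma_jt}-1|^2 .
\]
For either sign, $|e^{\ii\sigma_jt}-\ii\sigma_j|=d_0$. Therefore $|q_je^{\ii\sigma_jt}-1|^2\ge\frac12|\ii\sigma_jq_j-1|^2-d_0^2$. After this substitution the total coefficient of $d_0^2$ is nonnegative. With $Y=\sum_j|\ii\sigma_jq_j-1|^2\in[0,4m]$, we conclude that
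\begin{equation}\label{eq:lower}
\|\psi_{\hat\theta}-\varphi\|\ge\frac{\sqrt Y}{2m}\ge\frac{Y}{4m^{3/2}} .
\end{equation}

\subsection{Information Available to the Algorithm}

Draw all $\sigma_j$ and $z_j$ independently and uniformly. Call $j$ \emph{found} once a sample returns, or an evaluation is made at, a configuration $(b,j,z_j)$.

Each sample finds an index with probability at most $1/m$. Since $m\ge4/(125\epsilon^2)$, the number of samples is at most $\epsilon^{-4}/4000\le m^2/4$. The samples therefore find at most $m/4$ indices in expectation.

While $j$ is not found, $z_j$ is conditionally uniform over the strings not yet tried with index $j$. At least $2^{r-1}$ such strings remain. Each evaluation thus finds a new index with probability at most $2^{1-r}$, and all evaluations together find at most one in expectation. The expected number of indices that are never found is therefore at least $3m/4-1\ge m/2$.

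Fix $j$, together with all randomness other than $\sigma_j$. No oracle answer depends on $\sigma_j$ before $j$ is found. If $j$ is never found for one value of $\sigma_j$, then the entire run, including $q_j$, is the same for the other value. Since $|\ii q_j-1|^2+|-\ii q_j-1|^2=4$,
\[
\E|\ii\sigma_jq_j-1|^2\ge2\Pr(j\text{ is never found}).
\]
Summing over $j$ gives $\E[Y]\ge m$. By (\ref{eq:lower}),
\[
\E\|\psi_{\hat\theta}-\varphi\|\ge\frac1{4\sqrt m}\ge\frac{5\epsilon}{4}.
\]
This is an average over the family, so some member attains it.\qed

\medskip
The bound is not an effect of the global phase. Both states have the same amplitude, at least $1/2$, at $(0,0)$. Minimizing the distance over a global phase can therefore reduce it by a factor of at most $3$.

\end{document}
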